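\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Universality in reduced-order Kalman filtering]{Universality of the
Riccati equation in one-step optimal reduced-order Kalman filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ex}[1]{\mathbb{E}\!\left(#1\right)}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\den}{den}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
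\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{abstract}
We study the long-time behaviour of Aalto's reduced-order Kalman filter, the
optimal one-step estimator whose state lies in a prescribed subspace. Its
Riccati difference equation turns out to be universal: every orbit of every
rational map is reproduced exactly, at a constant slowdown, by the filter of
some stable, time-invariant, finite dimensional system. The error variance can
therefore be chaotic. Convergence of the filter is undecidable, and no
algorithm computes the asymptotic discretization error within a constant
factor. Attracting cycles of every period occur for open sets of two
dimensional systems. We also give an infinite dimensional system for which
convergence fails on every member of a nested sequence of subspaces with dense
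union.
\end{abstract}

\maketitle

\section{Introduction}

The error covariance of the Kalman filter of a stable, time-invariant, finite
dimensional system always settles to a limit \cite[Chapter~4]{AM}. This paper
asks what the error covariance can do when the filter has to keep its state in a
fixed subspace.

We work with the system
\begin{equation}\label{eq:system}
\begin{cases}
x_k=Ax_{k-1}+Bu_k,\\
y_k=Cx_k+w_k,\\
x_0=0
\end{cases}
\end{equation}
in a real separable Hilbert space $\sX$. The operators are bounded, and the
finite dimensional noises $u_k\sim N(0,U)$ and $w_k\sim N(0,R)$, with $U,R>0$,
are all independent. The system is \emph{stable} if the spectral radius of $A$
is below one. The full state Kalman filter computes
$\hat x_k=\Ex{x_k|y_1,\dots,y_k}$, whose error covariance is denoted by
$P_k^{(F)}$.

Let $\sV\subset\sX$ have dimension $n$, and let $\Pi:\sX\to\R^n$ be the
orthogonal projection onto $\sV$, written in orthonormal coordinates. Aalto
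\cite{Aalto} introduced the \emph{reduced-order filter}
\begin{equation}\label{eq:filter}
\tilde x_0=0,\qquad \tilde x_k=\Pi\,\Ex{x_k|\tilde x_{k-1},y_k},
\end{equation}
together with embeddings $Q_k:\R^n\to\sX$ such that
$\Ex{x_k|\tilde x_k}=Q_k\tilde x_k$. It is implemented as
\[
\tilde x_k=\Pi AQ_{k-1}\tilde x_{k-1}+\Pi K_k(y_k-CAQ_{k-1}\tilde x_{k-1}).
\]
The gain $K_k$, the embedding $Q_k$, and the error covariance
$P_k=\Cov[x_k-Q_k\tilde x_k]$ come from a deterministic recursion of Riccati
type. The cost of the reduction is measured by
\[
D_k:=\Cov[Q_k\tilde x_k-\hat x_k]=P_k-P_k^{(F)},
\]
and we call $\tr D_k$ the \emph{discretization error}.

Aalto proves two bounds for $\limsup_k\tr D_k$. The first
\cite[Theorem~4.1]{Aalto} holds for subspaces that are fine enough. The second
\cite[Theorem~4.2]{Aalto} assumes that the operators of the filter converge,
and it is noted in \cite[Section~6.1]{Aalto} that convergence is not
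guaranteed. We know of no later proof or counterexample. The question behind
this remark is: \emph{which sequences can the recursion generate?}

The recursion is a rational map, apart from case distinctions that come from a
pseudoinverse. We show that, up to a slowdown, this is the only restriction. Let
$a_j$ be a coordinate of an orbit of any map of this kind. Then there are a
stable finite dimensional system, a subspace, an integer $p$, and a unit vector
$e$ such that one entry of $Q_k$ equals $a_j$ and
\[
\ip{e,D_ke}=\frac{a_j^2}{1+a_j^2},\qquad j=\lfloor (k-3)/p\rfloor,\quad k\ge3.
\]
The system is built for the purpose, and its state and noise dimensions depend
on the map.

In Section~\ref{sec:cov} we put the covariance equation in a convenient form. In
Section~\ref{sec:circuits} we show that it can copy, multiply, and switch
covariances that are orthogonal projections. Section~\ref{sec:main} contains the
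universality theorem, the undecidability results, and an infinite dimensional
system for which refining the subspace does not restore convergence. In
Section~\ref{sec:example} we analyze a two dimensional example with an exact
convergence threshold and with cycles that survive all small perturbations of
the data.

Irregular dynamics in Kalman filtering was found by Byrnes, Lindquist, and
McGregor in \cite{BLM}. It occurs there for parameters that do not correspond to
any stochastic system, whereas our covariances are the true error covariances
under a correctly specified model. Bernstein and Hyland \cite{BH} characterize
optimal reduced-order estimators by algebraic equations, with time invariance
imposed from the start. The recent steady-state error analysis of van Hulst
\emph{et al}.\ \cite{HHA} concerns the ordinary Kalman filter of a projected
model. In model reduction, Beattie, Drma\v{c}, and Gugercin \cite{BDG} report
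numerical evidence of periodic orbits of the iterative rational Krylov
algorithm, which is an offline design iteration. None of these works treats the
dynamics of \eqref{eq:filter}.

Showing that a class of equations is universal by embedding arbitrary dynamics
in it is an established approach, see Tao \cite{Tao}. So is proving
undecidability in control by simulating machines, see Blondel \emph{et al}.\
\cite{BBKT}. Our contribution is the mechanism by which the conditioning in
\eqref{eq:filter} carries out such a simulation exactly.

\subsubsection*{Notation}
We write $\Cov[h]=\Cov[h,h]$ and
\[
S_k=\Cov[x_k],\quad \hat S_k=\Cov[\hat x_k],\quad
\tilde S_k=\Cov[\tilde x_k],\quad \Gamma_k=\Cov[Q_k\tilde x_k].
\]
Thus $P_k=S_k-\Gamma_k$ and $D_k=\hat S_k-\Gamma_k$. The symbol $^+$ denotes the
Moore--Penrose pseudoinverse. If $\tilde S_k$ is singular, $Q_k$ is fixed as in
\cite{Aalto} by $Q_k=\Pi^*+(I-\Pi^*\Pi)\Cov[x_k,\tilde x_k]\tilde S_k^+$. All
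projections are orthogonal. For a vector $z\ne0$ we put $\pr(z)=zz^*/|z|^2$, and
$\pr(0)=0$. A finite dimensional system has \emph{rational data} if
$A,B,C,U,R$ and some basis of $\sV$ have rational entries.

\section{The covariance equation}\label{sec:cov}

For a covariance $H$ and a bounded operator $L$ into a finite dimensional space,
let
\[
\sN_L(H):=HL^*(LHL^*)^+LH.
\]
This is the Nystr\"om approximation of $H$, and $H-\sN_L(H)$ is the shorted
operator of \cite{Anderson}. If $h\sim N(0,H)$, then
$\sN_L(H)=\Cov[\Ex{h|Lh}]$. It follows that $\sN_L$ depends only on $\ker L$ and
that
\begin{equation}\label{eq:rules}
\begin{gathered}
0\le\sN_L(H)\le H,\qquad \sN_L(MHM^*)=M\sN_{LM}(H)M^*,\\
\sN_{L\oplus L'}(H\oplus H')=\sN_L(H)\oplus\sN_{L'}(H').
\end{gathered}
\end{equation}
Denote the usual Riccati map by
\[
\Ric(P):=\tilde P-\tilde PC^*(C\tilde PC^*+R)^{-1}C\tilde P,
\qquad \tilde P=APA^*+BUB^*.
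\]
The gain is $K_k=\tilde P_kC^*(C\tilde P_kC^*+R)^{-1}$, where
$\tilde P_k=AP_{k-1}A^*+BUB^*$. The next lemma restates the Riccati difference
equation of \cite[Section~3]{Aalto}.

\begin{lemma}\label{lem:rec}
Put $H_k:=S_k-\Ric(P_{k-1})$. Then
\[
\Gamma_k=\sN_\Pi(H_k),\qquad \tilde S_k=\Pi H_k\Pi^*,\qquad
Q_k\tilde S_k=\Cov[x_k,\tilde x_k]=H_k\Pi^*.
\]
\end{lemma}
\begin{proof}
Let $h=\Ex{x_k|\tilde x_{k-1},y_k}$. Given $\tilde x_{k-1}$, the state $x_{k-1}$
is Gaussian with covariance $P_{k-1}$. One Kalman update gives
$\Cov[x_k-h]=\Ric(P_{k-1})$, and so $\Cov[h]=H_k$. Since $\tilde x_k=\Pi h$ and
$x_k-h$ is independent of $h$, we have $Q_k\tilde x_k=\Ex{h|\Pi h}$. All the
formulas follow.
\end{proof}

We say that \eqref{eq:system} has \emph{white output} if
\[
CA=0,\qquad CB=I,\qquad U=R=2I.
\]
Then $y_k=u_k+w_k$, $K_k=B/2$, and $\Ric(P)=APA^*+BB^*$. As
$S_k=AS_{k-1}A^*+2BB^*$, we obtain
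\begin{equation}\label{eq:white}
H_k=A\Gamma_{k-1}A^*+BB^*,\qquad \Gamma_k=\sN_\Pi(H_k),\qquad \Gamma_0=0,
\end{equation}
and $\hat S_k=\sum_{i<k}A^iBB^*(A^*)^i$.

\section{Computing with the covariance equation}\label{sec:circuits}

In each time step the filter receives new independent variables, stores some
linear combinations of what it knows, and forgets the rest. We isolate this
operation.

\begin{definition}
A \emph{step} is a map of positive semidefinite $r\times r$ matrices of the form
\[
\theta(G)=T\,\sN_L(G\oplus I_s)\,T^*,
\]
specified by $s\ge0$ and matrices $L,T$ with $r+s$ columns. Its input or output
may be empty. It is \emph{nonsingular} at $G$ if $L(G\oplus I_s)L^*$ is
invertible. Its \emph{linear part} consists of the first $r$ columns of $T$. A
\emph{circuit} of length $p$ is a composition of $p$ steps, and its linear part
is the product of theirs. It is nonsingular at $G$ if each step is nonsingular
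at the input it receives.
\end{definition}

By \eqref{eq:rules}, two steps placed side by side form a step that maps
$G\oplus G'$ to $\theta(G)\oplus\theta'(G')$. Also, a congruence
$G\mapsto MGM^*$ before or after a step can be absorbed in the step. We may
therefore freely permute or delete diagonal blocks, and pass from
$\bigoplus_iG_i$ to $\sum_iM_iG_iM_i^*$.

\begin{lemma}\label{lem:real}
Let $\theta_p\circ\dots\circ\theta_1$ be a circuit with input and output of equal
size and with nilpotent linear part. With the index $i$ taken modulo $p$, define
\[
G_0^i=0,\qquad G_k^i=\theta_i(G_{k-1}^{i-1}).
\]
There are a finite dimensional system with white output and nilpotent $A$, and a
subspace $\sV$, such that
\begin{equation}\label{eq:blocks}
H_k=\bigoplus_{i=1}^p\big(G_{k-1}^{i-1}\oplus I_{s_i}\big),\qquad
\Gamma_k=\bigoplus_{i=1}^p\sN_{L_i}\big(G_{k-1}^{i-1}\oplus I_{s_i}\big)
\end{equation}
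for $k\ge1$. If every $\theta_i$ is nonsingular at $G_{k-1}^{i-1}$, then
$\tilde S_k$ is invertible.
\end{lemma}
\begin{proof}
Let $x_k=(x_k^1,\dots,x_k^p)$, where
\[
x_k^i=\bbm{T_{i-1}x_{k-1}^{i-1}\\ u_k^i},\qquad u_k^i\in\R^{s_i}.
\]
Let $C$ read the last $s_i$ coordinates of every $x_k^i$, so that $CA=0$ and
$CB=I$. Take $U=R=2I$ and $\sV=\bigoplus_i\operatorname{ran}L_i^*$.

If $\Gamma=\bigoplus_i\Gamma^i$, the matrix $A\Gamma A^*+BB^*$ is block diagonal
with blocks $T_{i-1}\Gamma^{i-1}T_{i-1}^*\oplus I_{s_i}$. Hence
\eqref{eq:blocks} follows by induction from \eqref{eq:rules} and
\eqref{eq:white}. Nonsingularity of the steps makes $H_k$ positive definite on
$\sV$, and then $\tilde S_k$ is invertible.

Each block of $A^N$ is zero or contains a product of $N-1$ cyclically consecutive
linear parts of steps. For large $N$ this product contains any given power of
the linear part of the circuit. Thus $A$ is nilpotent.
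\end{proof}

A congruence can duplicate a random vector, but the two copies are fully
correlated. What we need are independent copies of its covariance, that is,
$G\oplus G$. Conditioning produces them when $G$ is a projection.

\begin{lemma}\label{lem:gates}
The following operations are available.
\begin{itemize}
\item[(i)] \textup{(Copy)} There is a step, nonsingular at every input, that maps
each $r\times r$ projection $G$ to $G\oplus(I-G)$.
\item[(ii)] \textup{(Product)} For each $M\in\R^{t\times r}$ there is a step that
maps $I_t\otimes\pr(z)$ to $\pr(Mz)\otimes\pr(z)$ for all $z\ne0$. It is
nonsingular if $Mz\ne0$.
\item[(iii)] \textup{(Switch)} There is a circuit of length two that maps
$G\oplus I_r$ nonsingularly to $I-G$ for each $r\times r$ projection $G$, and
maps $G\oplus0$ to $0$ for each $G\ge0$. Its second step maps $0$ to $0$, and its
linear part is $\bbm{0&\frac54I}$.
\end{itemize}
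\end{lemma}
\begin{proof}
In each case $H$ denotes the argument of $\sN_L$, so that the output is
$(THL^*)(LHL^*)^+(THL^*)^*$.

{\it (i)}: Take $s=r$, $L=\bbm{4I&3I}$, and $T=\frac14\sbm{5I&0\\-3I&4I}$. Then
\[
THL^*=\bbm{5G\\3(I-G)},\qquad LHL^*=16G+9I=25G+9(I-G).
\]
Since $G$ and $I-G$ are complementary projections, the output is $G\oplus(I-G)$.

{\it (ii)}: Take $s=0$, $T=I$, and the single row
$L=(\sum_ie_i\otimes M^*e_i)^*$, where the $e_i$ are the standard basis vectors.
Then $HL^*=(Mz\otimes z)/|z|^2$ and $LHL^*=|Mz|^2/|z|^2$. This gives the claim,
also when $Mz=0$.

{\it (iii)}: For the first step take $s=0$, $L=\bbm{I&I}$, and
$T=\sbm{0&I\\-I&I}$. If $H=G\oplus I$ and $G$ is a projection, then
$THL^*=\sbm{I\\I-G}$ and $(LHL^*)^{-1}=I-G/2$. The output is
\begin{equation}\label{eq:W}
W(G):=\bbm{I-G/2&I-G\\I-G&I-G}.
\end{equation}
For the second step take $s=r$, $L=\bbm{0&4I&3I}$, and $T=\bbm{\frac54I&0&0}$.
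With $H=W(G)\oplus I$ we get $THL^*=5(I-G)$ and $LHL^*=25(I-G)+9G$, so the output
is $I-G$.

For the remaining inputs use $\sN_L(H)\le H$. It shows that the first step maps
$G\oplus0$ to a matrix with zero upper left block, and that the second step maps
every such matrix to $0$. The linear part is read off from the two matrices $T$.
\end{proof}

By deleting one output block in (i), we can \emph{keep} a projection for one step
or \emph{complement} it. In two steps we get
$G\mapsto G\oplus(I-G)\mapsto G\oplus G$. We can thus make any number of copies
of a projection, and extend circuits whose outputs are projections to a common
length. All of this is nonsingular.

\begin{definition}
A partially defined map $f$ from $\R^d$ to $\R^d$ is \emph{piecewise rational} if
there are polynomials $g_1,\dots,g_N$ and, for each $J\subset\{1,\dots,N\}$,
polynomials $F_0^J,\dots,F_d^J$ such that
\[
f(\xi)=\frac{(F_1^J(\xi),\dots,F_d^J(\xi))}{F_0^J(\xi)},
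\qquad J=\{i:g_i(\xi)=0\}.
\]
It is defined where this denominator is nonzero. It is \emph{rational} if $N=0$.
\end{definition}

A point $\xi\in\R^d$ with first coordinate $a$ will be encoded by the projection
\[
\sG(\xi):=\pr(1,\xi)\oplus\pr(1,a),
\]
which has size $d+3$.

\begin{lemma}\label{lem:compute}
For each piecewise rational $f$ there is a circuit that maps $\pr(1,\xi)$ to
$I-\sG(f(\xi))$ whenever $f(\xi)$ is defined. If $f$ is rational, the circuit is
nonsingular at these inputs.
\end{lemma}
\begin{proof}
Let $z\in\R^r$ be nonzero and $M\in\R^{t\times r}$. Making $t$ copies of $\pr(z)$
and applying the product step gives $\pr(Mz)\otimes\pr(z)$. For $M=I$ this is
$\pr(z\otimes z)$. For any $M$ it is a projection, so we may make $r$ copies of
it and form
\[
\sum_{i=1}^r(I\otimes e_i)^*\big(\pr(Mz)\otimes\pr(z)\big)(I\otimes e_i)=\pr(Mz).
\]
Every vector of polynomials can be written as $F(\xi)=M(1,\xi)^{\otimes2^l}$ for
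some $M$ and $l$. Hence there is a circuit that maps $\pr(1,\xi)$ to
$\pr(F(\xi))$ and is nonsingular where $F(\xi)\ne0$.

Running such circuits side by side on copies of the input, we obtain the
projections
\[
G^J=\pr(F_0^J(\xi),\dots,F_d^J(\xi))\oplus\pr(F_0^J(\xi),F_1^J(\xi)).
\]
For $J=\{i:g_i(\xi)=0\}$ we have $G^J=\sG(f(\xi))$. If $f$ is rational, one
complementation finishes the proof.

In general we also compute the $1\times1$ projections $c_i=\pr(g_i(\xi))$, which
equal $0$ if $g_i(\xi)=0$ and $1$ otherwise. For $c\in\{0,1\}$ and a projection
$G$, the switch maps $(I-G)\oplus cI$ to $cG$. We can therefore compute
\[
\sum_J\ \prod_{i\in J}(1-c_i)\prod_{i\notin J}c_i\ G^J=\sG(f(\xi)),
\]
and then complement it.
\end{proof}

\section{Asymptotic analysis}\label{sec:main}

We now close the circuit of Lemma~\ref{lem:compute} into a loop. The resulting
system must be stable, and the filter must find the initial point of the orbit
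although it starts from $\Gamma_0=0$. The switch takes care of both
requirements. We first prove the universality theorem (Thm.~\ref{thm:univ}) and
then derive its algorithmic consequences (Thm.~\ref{thm:undec}).

\begin{theorem}\label{thm:univ}
Let $f$ be piecewise rational, and assume that $\xi_{j+1}=f(\xi_j)$ is defined
for all $j\ge0$. Let $a_j$ be the first coordinate of $\xi_j$, and let
$\varepsilon>0$. There are a finite dimensional system with white output and
nilpotent $A$, a subspace $\sV$, an integer $p$, and unit vectors $e,e',e''$ such
that, for all $k\ge3$ and $j=\lfloor(k-3)/p\rfloor$,
\begin{equation}\label{eq:main}
\ip{e',Q_k\Pi e''}=a_j,\qquad \ip{e,D_ke}=\frac{a_j^2}{1+a_j^2},\qquad
0\le\tr D_k-\ip{e,D_ke}\le\varepsilon.
\end{equation}
In addition:
\begin{itemize}
\item[(i)] $Z\Gamma_{k-2}Z^*=\pr(1,\xi_j)$ for a fixed matrix $Z$.
\item[(ii)] If $f$ is rational, then $\tilde S_k$ is invertible for all $k>p$.
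\item[(iii)] If $\xi_j$ is eventually constant, then so are $P_k$ and $Q_k$.
\item[(iv)] If $\xi_0$, $\varepsilon$, and the coefficients of $f$ are rational
numbers, the system has rational data, which can be computed from them.
\end{itemize}
\end{theorem}
\begin{proof}
Put $r=d+3$, and let $p-2\ge1$ be the length of the circuit in
Lemma~\ref{lem:compute}. We build a circuit $\Theta$ of length $p$ on matrices
of size $3r$. The three diagonal blocks of size $r$ are called the data block and
the two control blocks. Four branches run side by side.
\begin{itemize}
\item \emph{Main branch.} In steps $1,\dots,p-2$, apply the circuit of
Lemma~\ref{lem:compute} to the upper $(d+1)\times(d+1)$ part of the data block,
and keep the first control block. In the last two steps, apply the switch to the
direct sum of the results.
\item \emph{Start branch.} Keep the second control block for $p-1$ steps.
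Complement it in step $p$, and apply the congruence by $\sG(\xi_0)$.
\item \emph{Source.} In step $p$, produce $I_{2r}$ from an empty input, using
$s=2r$ and $L=T=I$.
\item \emph{Probe.} Let $G'$ be the lower $2\times2$ part of the data block. In
step~$1$, apply to $G'$ the step with $s=2$, $L=\bbm{I&I}$, and
$T=\sbm{0&I\\-I&I}$. If $G'$ is a projection, this gives the matrix $W(G')$ of
\eqref{eq:W}. In step~$2$, use $s=0$, $L=\bbm{0&0&0&1}$, and an empty output.
\end{itemize}
The new data block is the sum of the outputs of the main and start branches. The
new control blocks are the output of the source.

The linear part of the switch annihilates its first argument, and the source has
no input. With respect to the splitting into data and controls, the linear part
of $\Theta$ is therefore of the form $\sbm{0&*\\0&0}$. It is nilpotent, and we
take the system given by Lemma~\ref{lem:real}.

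If both controls equal $I$, the start branch contributes $0$. Thus
\[
\Theta\big(\sG(\xi_j)\oplus I_{2r}\big)=\sG(\xi_{j+1})\oplus I_{2r}.
\]
For $1\le k\le p$, the matrix $G_k^p$ results from applying the last $k$ steps of
$\Theta$ to the zero matrix. The controls stay zero while they are kept. By
Lemma~\ref{lem:gates}(iii), the main branch then outputs $0$, whatever its
earlier steps have produced. The start branch outputs $\sG(\xi_0)$. Since
$G_{k+p}^p=\Theta(G_k^p)$, we conclude that
\begin{equation}\label{eq:orbit}
G_k^p=\sG(\xi_j)\oplus I_{2r}\qquad\text{for } jp<k\le(j+1)p.
\end{equation}

As $G_k^p$ is a fixed congruence of $\Gamma_k$, this proves (i). For $k>p$, each
$G_{k-1}^{i-1}$ with $1\le i\le p$ results from applying the first $i-1$ steps of
$\Theta$ to $G_{k-i}^p$, which is of the form \eqref{eq:orbit}. If $f$ is
rational, $\Theta$ is nonsingular at these matrices, and (ii) follows. If $\xi_j$
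is eventually constant, so is $H_k$. The same holds for $S_k$ because $A$ is
nilpotent, and (iii) follows.

Now let $k\ge3$, and write $a=a_j$ with $j=\lfloor(k-3)/p\rfloor$. Let
$e_1,\dots,e_4$ be the coordinate vectors of the probe part of $x_k^2$. The part
of $\sV$ in this block is spanned by $e_4$. By \eqref{eq:blocks} and
\eqref{eq:orbit}, the corresponding block of $H_k$ is $W(\pr(1,a))$, and it is a
direct summand of $H_k$. Since $I-\pr(1,a)=\pr(-a,1)$, we have
\[
H_ke_4=\frac{-ae_1+e_2-ae_3+e_4}{1+a^2}.
\]
Lemma~\ref{lem:rec} gives $Q_k\Pi H_ke_4=H_ke_4$ and $\Gamma_k=\sN_\Pi(H_k)$.
Hence
\[
Q_k\Pi e_4=-ae_1+e_2-ae_3+e_4,\qquad \ip{e_2,\Gamma_ke_2}=\frac1{1+a^2}.
\]
The variable $\ip{e_2,x_k}$ is a component of $u_{k-1}$. Its full Kalman estimate
is half of the same component of $y_{k-1}$, so $\ip{e_2,\hat S_ke_2}=1$. The two
equalities in \eqref{eq:main} follow with $e=e_2$, $e'=-e_1$, and $e''=e_4$.

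For the trace bound, replace $x_k$ by $Yx_k$, where
$Y=\delta I+(1-\delta)ee^*$ and $\delta>0$, and leave $\sV$ unchanged. The new
system has white output and nilpotent $A$. Since $e\perp\sV$, we have
$\Pi Y=\delta\Pi$. Thus $\tilde x_k$ becomes $\delta\tilde x_k$, the matrices
$H_k,\Gamma_k,D_k$ undergo the congruence by $Y$, and $Q_k$ becomes
$\delta^{-1}YQ_k$. Everything proved so far remains true. The quantity
$\tr D_k-\ip{e,D_ke}$, which was at most $\tr\sum_iA^iBB^*(A^*)^i$, is multiplied
by $\delta^2$. A small rational $\delta$ gives the bound. All the constructions
are explicit and introduce only rational constants, which proves (iv).
\end{proof}

For example, take $f(a)=2a/(1-a^2)$ and $a_0=\tan\vartheta$ with $\vartheta/\pi$
irrational. Then
\[
\ip{e,D_ke}=\sin^2(2^j\vartheta),
\]
so this variance follows the chaotic logistic map $t\mapsto4t(1-t)$ exactly. With
$f(a)=a^2$ and $a_0=2$, the norm of $Q_k$ grows doubly exponentially in $k$.

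\begin{remark}
The class of sequences in Theorem~\ref{thm:univ} cannot be enlarged. The rank of
a matrix is determined by which of its minors vanish, and the pseudoinverse is a
rational function on the real matrices of a given rank \cite{Decell}. By
Lemma~\ref{lem:rec}, for any finite dimensional system, the tuple
$(\ip{e',Q_k\Pi e''},S_k,P_k)$ is therefore itself an orbit of a piecewise
rational map.

A slowdown is also necessary, at least for stable systems with rational data and
rational $e$. Let $b\ge2$ be an integer, $f(a)=a^b$, and $a_0=2$. The denominator
of $a_j^2/(1+a_j^2)$ exceeds $4^{b^j}$. By Lemma~\ref{lem:height},
\eqref{eq:main} then forces $p\ge\log_2b$.
\end{remark}

A \emph{two-counter machine} has configurations $\nu=(\ell,n_1,n_2)$, where
$\ell\in\{0,\dots,N\}$ and the counters $n_1,n_2$ are nonnegative integers. A
move adds to $\nu$ an integer vector that depends only on $\ell$ and on which
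counters vanish. This vector is zero if $\ell=0$, and the machine is then said to
have halted. It is undecidable whether a given machine halts from a given
configuration \cite[Chapter~14]{Minsky}.

\begin{theorem}\label{thm:undec}
Consider finite dimensional systems with rational data and nilpotent $A$.
\begin{itemize}
\item[(i)] No algorithm decides whether $P_k$ converges. The same holds for
$Q_k$.
\item[(ii)] For no $\kappa\ge1$ is there an algorithm that computes
$\limsup_k\tr D_k$ within a factor $\kappa$. This remains true if the algorithm
only has to work when $\tilde S_k$ is invertible for all large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
{\it (i)}: Adjoin to a machine a first coordinate $a$ with $a_0=0$. Update it by
$a\mapsto1-a$ if $\ell\ne0$ and by $a\mapsto0$ if $\ell=0$. The resulting map is
piecewise rational, with the polynomials $\ell-i$, $n_1$, and $n_2$ as tests.
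Apply Theorem~\ref{thm:univ}. If the machine halts, $P_k$ and $Q_k$ are
eventually constant. If it does not, $a_j$ alternates between $0$ and $1$, so
$Q_k$ and $D_k$ diverge by \eqref{eq:main}. Since $P_k^{(F)}$ converges, $P_k$
diverges too.

{\it (ii)}: Apply Theorem~\ref{thm:univ} to the rational map of
Lemma~\ref{lem:machine}, with a rational $\varepsilon<1/(2\kappa^2)$. Then
$\tilde S_k$ is invertible for $k>p$. The value of $\limsup_k\tr D_k$ is at most
$\varepsilon$ if the machine halts, and at least $1/2$ otherwise. Comparing an
approximation with $1/(2\kappa)$ would decide which case holds.
\end{proof}

One might expect convergence once the subspace is fine enough. The setting of
\cite[Theorem~4.1]{Aalto} does not imply this. It assumes that
$\sup_k\Ex{\|x_k\|_{\sX_1}^2}<\infty$ for a Hilbert space $\sX_1\subset\sX$, that
$S_k$ converges from below to the stationary covariance, and that the limiting
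full Kalman filter is exponentially stable.

\begin{corollary}
There are a stable infinite dimensional system satisfying these assumptions, and
nested finite dimensional subspaces with dense union and
$\|I-\Pi^*\Pi\|_{\mathcal L(\sX_1,\sX)}\to0$, such that $P_k$ fails to converge,
even weakly, for every one of the subspaces.
\end{corollary}
\begin{proof}
Take a system from Theorem~\ref{thm:univ} for which $\ip{e,D_ke}$ diverges. Let
$u_k\in\R^q$ and $A^l=0$, and set all variables with nonpositive time index to
zero. On $\sX'=\ell^2(\mathbb N_0;\R^q)$ consider the state
\[
x_k'=(4^{-i}u_{k-i})_{i\ge0},
\]
with the same output $y_k=u_k+w_k$. This system has white output, and its state
operator $A'$ is a quarter of the shift. The error dynamics of its full Kalman
filter is given by $A'$ as well. The assumptions hold with
$\|x\|_{\sX_1}^2=\sum_i4^i|x^i|^2$.

For $N\in\{l,2l,\dots\}$ put $L_Nx=\sum_{i<l}4^{N+i}\Pi A^iBx^{N+i}$, so that
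$L_Nx_k'=\Pi x_{k-N}$. Let $\sV_N$ be spanned by the first $N$ blocks of
coordinates and by $\operatorname{ran}L_N^*$. It is contained in the first $N+l$
blocks. The subspaces are therefore nested with dense union, and the operator
norm in the statement is at most $2^{-N}$.

We claim that the reduced state $\tilde x_k'$ for $\sV_N$ generates the same
sigma algebra as $(y_k,\dots,y_{k-N+1},\tilde x_{k-N})$. This is trivial for
$k=0$. If it holds for $k-1$, the conditioning at time $k$ is on
$(y_k,\dots,y_{k-N},\tilde x_{k-N-1})$. By independence of the noises, the
conditional expectation of $u_{k-i}$ is $y_{k-i}/2$ for $i<N$, and that of
$\Pi x_{k-N}$ is $\tilde x_{k-N}$. This proves the claim.

Finally, $\ip{e,x_{k-N}}$ is a fixed component of $u_{k-N-1}$. It equals
$4^{N+1}\ip{v,x_k'}$ for a coordinate vector $v\in\sX'$. By the claim and
independence,
\[
\ip{v,D_k'v}=16^{-N-1}\ip{e,D_{k-N}e},
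\]
which diverges. The full Kalman error covariance converges, so $P_k'$ has no weak
limit.
\end{proof}

\section{A two dimensional example}\label{sec:example}

If $\dim\sX=1$, the filter is either zero or the full Kalman filter. The smallest
case of interest thus has $\dim\sX=2$, $n=1$, and scalar noises. For $\lambda>0$,
consider the stable system with white output given by
\begin{equation}\label{eq:example}
A=\frac12\bbm{1&-\lambda\\0&0},\quad B=\bbm{1\\1},\quad C=\bbm{0&1},\quad
\Pi=\bbm{1&0},
\end{equation}
and $U=R=2$. For any symmetric $\Gamma$, the matrix $A\Gamma A^*+BB^*$ has the
form $\sbm{\sigma&1\\1&1}$. By \eqref{eq:white} and Lemma~\ref{lem:rec},
\[
\Gamma_k=\bbm{\sigma_k&1\\1&1/\sigma_k},\qquad Q_k=\bbm{1\\1/\sigma_k},
\]
where
\[
\sigma_1=1,\qquad
\sigma_{k+1}=g(\sigma_k):=1+\frac{(\sigma_k-\lambda)^2}{4\sigma_k}.
\]
The map $g$ is convex on $(0,\infty)$ and has its minimum $g(\lambda)=1$. The
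filter therefore runs along the critical orbit of a unimodal map.

For $\lambda=5$ this orbit is $1,5,1,5,\dots$, and
\begin{equation}\label{eq:two}
\tilde x_k=\begin{cases}
y_k/2,&k\text{ odd},\\
-2\tilde x_{k-1}+y_k/2,&k\text{ even}.
\end{cases}
\end{equation}
The filter erases its memory at every second step. Here $\tr\hat S_k\to22/3$, so
$\tr D_k$ tends to $16/3$ along odd $k$ and to $32/15$ along even $k$.

\begin{theorem}\label{thm:two}
\begin{itemize}
\item[(i)] For the system \eqref{eq:example}, $P_k$ converges if
$\lambda\le\lambda_*:=(5+\sqrt5)/2$. It diverges for all but countably many
$\lambda>\lambda_*$.
\item[(ii)] For every $N\ge2$ there is a nonempty open set of data
$(A,B,C,U,R,\sV)$, with stable $A$, $\dim\sX=2$, $n=1$, and scalar noises, for
which each of $P_k$, $Q_k$, $K_k$, and $\tr D_k$ approaches a cycle of least
period $N$.
\end{itemize}
\end{theorem}
\begin{proof}
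{\it (i)}: Since $S_k$ converges, $P_k$ converges exactly when $\sigma_k$ does.
Suppose that $g(s)=t$ and $g(t)=s$ with distinct $s,t>0$. Subtracting and adding
these equations gives $st=\lambda^2/5$ and $s+t=2\lambda-4$. Hence
$\lambda-2>\lambda/\sqrt5$, which is equivalent to $\lambda>\lambda_*$.

By Coppel's theorem \cite{Coppel}, all orbits of a continuous self-map of a
compact interval converge if the map has no point of least period two. As $g$
maps $[1,b]$ into itself for large $b$, the first claim follows.

The only positive fixed point $\sigma_*$ of $g$ is the positive root of
$3\sigma^2+(2\lambda-4)\sigma-\lambda^2$. For $\lambda>\lambda_*$ this polynomial
is positive at $\lambda/\sqrt5$. Thus $\sigma_*<\lambda/\sqrt5$ and
$g'(\sigma_*)=(1-\lambda^2/\sigma_*^2)/4<-1$. The fixed point is repelling, so
$\sigma_k$ can converge only if $\sigma_{k+1}=\sigma_k$ for some $k$. For each
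$k$ this is a rational equation in $\lambda$. It fails at $\lambda=5$, and so it
has finitely many solutions.

{\it (ii)}: For fixed $k\ge2$ we have $\sigma_k(\lambda)\sim4^{1-k}\lambda^2$ as
$\lambda\to\infty$. Let $\lambda_k$ be the largest solution of
$\sigma_k(\lambda)=\lambda$. We have $\lambda_2=5$. If $\lambda_k\ge5$ exists,
then $\sigma_{k+1}(\lambda_k)=1<\lambda_k$, so $\lambda_{k+1}$ exists and exceeds
$\lambda_k$. At $\lambda=\lambda_N$ we therefore have $\sigma_k>\lambda$ for
$2\le k<N$, then $\sigma_N=\lambda$, and $\sigma_{N+1}=1$. This cycle has least
period $N$, and its multiplier is zero because $g'(\lambda)=0$.

Consider the update $(S_{k-1},\Gamma_{k-1})\mapsto(S_k,\Gamma_k)$ of
Lemma~\ref{lem:rec} as a map of pairs of symmetric matrices. Near the closure of
the orbit it is smooth jointly in the matrices and the data, since the two
scalars that are inverted equal $4$ and $\sigma_k\ge1$. For the data
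\eqref{eq:example} it decouples into $S\mapsto ASA^*+2BB^*$ and the map
\eqref{eq:white}. The derivative of the first has spectral radius $1/4$. The
second takes values in the curve $\sbm{\sigma&1\\1&1/\sigma}$, on which it acts
by $g$. The derivative of its $N$th iterate at the cycle is thus nilpotent.

It follows that the $N$th iterate of the update is a strict contraction, in a
suitable norm, of a small ball around a point of the limit cycle. The orbit of
$(0,0)$ enters the interior of this ball in finitely many steps. Both facts
persist for nearby data. The orbit then approaches a cycle that depends
continuously on the data.

On the unperturbed cycle, $Q_k$ and $\tr\Gamma_k=\sigma_k+1/\sigma_k$ take $N$
distinct values. This remains so for nearby data. Since $S_k$ and $P_k^{(F)}$
converge, the claims on $P_k$, $Q_k$, and $\tr D_k$ follow.

To treat $K_k$, change $C$ to $\bbm{\delta&1}$ with a small $\delta>0$. Then
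$\tilde P_k=\sbm{t_k&2\\2&2}$. The $N$ values of $t_k$ on the limit cycle are
distinct, because $\tilde P_k$ and $S_k$ determine $P_k$. The second entry of
$K_k$ is $(2+2\delta)/(\delta^2t_k+4\delta+4)$, so $K_k$ also takes $N$ distinct
values there. A small neighbourhood of these data is the required open set.
\end{proof}

\section{Conclusions and remarks}

The covariance equation of the one-step optimal filter differs from the classical
Riccati equation by one additional conditioning per time step. We have seen that
this is enough to reproduce any piecewise rational recursion exactly, at a
constant slowdown. The error may oscillate or be chaotic for a stable system, and
no algorithm recognizes the convergent cases. Oscillation already occurs for open
sets of systems in dimension two.

\subsection{On practical implementation}

The \emph{a priori} bound \cite[Theorem~4.1]{Aalto} concerns an upper limit and
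is unaffected by our results. The convergence hypothesis of
\cite[Theorem~4.2]{Aalto}, on the other hand, does not follow from stability or
from fineness of the subspace. It can also be unsafe to run the recursion for a
long time and then freeze the operators. Freezing \eqref{eq:two} at any even step
gives an unstable filter with pole $-2$.

\subsection{Further work}

The systems of Theorem~\ref{thm:univ} use many noise channels. Their gain $K_k$
is constant, so the time variation of the filter comes from $Q_k$. We do not know
whether universality holds with scalar noises, or whether an approximate version
holds for open sets of systems. Our results also leave open whether the filter
converges for particular discretizations, such as the finite element wave
equation of \cite[Section~5]{Aalto}.

\appendix
\section{Auxiliary results}

The first lemma uses the standard correspondence between max-plus expressions and
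subtraction-free rational expressions, known as ultradiscretization \cite{TTMS}.
We square all variables at each step, which makes the errors of this
correspondence summable.

\begin{lemma}\label{lem:machine}
From a two-counter machine and its initial configuration one can compute a
rational map with rational coefficients and a rational initial point with the
following properties. The orbit is defined for all $j$. Its first coordinate
satisfies $a_j\to0$ if the machine halts, and $a_j\ge1$ for all $j$ otherwise.
\end{lemma}
\begin{proof}
The function $\tau(s)=\max(0,|s|-1)-\max(0,|s|-2)$ equals $0$ for $|s|\le1$ and
$1$ for $|s|\ge2$. Let $v=3\nu+\eta$, where $\nu=(\ell,n_1,n_2)$ is a
configuration and $|\eta|_\infty\le1$. Then $1-\tau(v_1-3i)$, $\tau(v_2)$, and
$\tau(v_3)$ are the indicators of $\ell=i$, $n_1\ne0$, and $n_2\ne0$. The
indicator of each case in the table of moves is a minimum of such functions and
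their complements.

Define $\phi(v)$ as $v$ plus three times the sum of the move vectors weighted by
these indicators. If $\nu'$ is the successor of $\nu$, then
\begin{equation}\label{eq:phi}
\phi(3\nu+\eta)=3\nu'+\eta\qquad\text{for }|\eta|_\infty\le1.
\end{equation}
Each component of $\phi$ is a formula in the coordinates and integer constants
that uses only $+$, $-$, and binary maxima. Let $b\ge1$ bound the number of
maxima in each formula.

Replace $v_i$ by $X_i$, each constant $c$ by $\Lambda^c$, and the operations
$+,-,\max$ by $\times,/,+$. This gives a map $\Phi(\Lambda,X)$ whose components
are quotients of polynomials with positive integer coefficients. For
$\Lambda>1$ we have
\[
0\le\log_\Lambda(\Lambda^s+\Lambda^t)-\max(s,t)\le1/\log_2\Lambda.
\]
Induction over the formulas shows, with powers and logarithms taken
componentwise, that
\[
|\log_\Lambda\Phi(\Lambda,\Lambda^v)-\phi(v)|_\infty\le b/\log_2\Lambda.
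\]

Let $\nu_j$ be the successive configurations. Put $\Lambda_0=4^b$ and
$X^{(0)}=\Lambda_0^{3\nu_0}$, and iterate
\[
\Lambda_{j+1}=\Lambda_j^2,\qquad X^{(j+1)}=\Phi(\Lambda_j,X^{(j)})^2.
\]
All variables stay positive, so no denominator vanishes. The vectors
$v^{(j)}=\log_{\Lambda_j}X^{(j)}$ satisfy
$|v^{(j+1)}-\phi(v^{(j)})|_\infty\le2^{-j-1}$. By \eqref{eq:phi} and induction,
$|v^{(j)}-3\nu_j|_\infty\le1-2^{-j}$.

Adjoin $a=X_1^2/\Lambda^3$ as the first coordinate; its update is again rational.
We have $\log_{\Lambda_j}a_j=2v_1^{(j)}-3$. This is at least $1$ before the
machine halts and at most $-1$ afterwards.
\end{proof}

\begin{lemma}\label{lem:height}
For a stable finite dimensional system with rational data, the entries of $D_k$
are rational numbers with a common denominator whose logarithm is $O(2^k)$.
\end{lemma}
\begin{proof}
For a rational matrix $X$, let $\den X$ be the least common denominator of all
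its minors. The expansion of the determinant of a sum and the Cauchy--Binet
formula give
\[
\den(X+Y)\le\den X\den Y,\qquad \den(MXM^*)\le(\den M)^2\den X.
\]
Let $Z=(Z_{ij})_{i,j=1,2}\ge0$ be a rational block matrix. Then
$Z_{11}-Z_{12}Z_{22}^+Z_{21}$ is the ordinary Schur complement with respect to a
maximal invertible principal submatrix $Z'$ of $Z_{22}$. Its minors are, up to
sign, minors of $Z$ divided by $\det Z'$. Their common denominator is thus at
most $\den Z\det Z'$.

Let $L$ be a rational matrix with $\ker L=\ker\Pi$. The matrices $\Ric(P_{k-1})$
and $H_k-\sN_L(H_k)$ arise in this way from
\[
Z=\bbm{I\\C}\tilde P_k\bbm{I\\C}^*+(0\oplus R)\qquad\text{and}\qquad
Z=\bbm{I\\L}H_k\bbm{I\\L}^*,
\]
which are bounded in $k$ by stability. Writing $c$ for constants that depend only
on the data, we get $\den\Ric(P_{k-1})\le c\den P_{k-1}$. Similarly,
$\den S_k\le c^k$ and $\den P_k^{(F)}\le c^k$. By Lemma~\ref{lem:rec},
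\[
P_k=\Ric(P_{k-1})+\big(H_k-\sN_L(H_k)\big),\qquad H_k=S_k-\Ric(P_{k-1}).
\]
Hence $\den P_k\le c^k(\den P_{k-1})^2$, and so $\log\den P_k=O(2^k)$. The same
bound follows for $D_k=P_k-P_k^{(F)}$.
\end{proof}

\end{document}
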